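# The Exact Minimax Bias of Principal Component Directions under Small Contamination, in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influence function gives the first-order effect of a point mass on the eigenvectors of a given scatter estimator. This paper determines the smallest bias that any estimator of an eigenvector can guarantee against a known fraction $\varepsilon$ of arbitrary outliers. The model is real elliptical with known center, unknown scatter matrix and unknown radial law. Put $\gamma=\pi\varepsilon/\{2(1-\varepsilon)\}$, and suppose that the relative eigenvalue gap is at least $g>2\sqrt2\tan\gamma$. If $\varepsilon$ is below an absolute constant, which is not computed, the minimax angular bias is exactly $\frac12\arcsin(2\tan\gamma/g)$, for every eigenvector in every dimension. For the first eigenvector of a single-spike model, the formula holds for all $\varepsilon<1/2$ under the same gap condition. At the normal model with unknown mean and fixed $g$, the minimax bias is $\pi\varepsilon/(2g)+O(\varepsilon^2)$. A finite-sample bound is also given.

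## 1 Introduction

Principal component analysis (PCA) summarizes multivariate data through the eigenvectors of a scatter matrix. Since a few outliers can rotate the eigenvectors of the sample covariance matrix at will, that matrix is often replaced by a robust estimator $C$. Croux and Haesbroeck (2000, Theorem 1) derived the resulting influence functions. Let $F=N_p(\mu,\Sigma)$, with distinct eigenvalues $\lambda_k$, eigenvectors $v_k$, scores $z_k=v_k^t(x-\mu)$ and Mahalanobis distance $d(x)$. If $C$ is affine equivariant, Fisher consistent and has an influence function, then

$$\mathrm{IF}(x,v_{C,j};F)=\alpha_C(d(x))\sum_{k\ne j}\frac{z_kz_j}{\lambda_j-\lambda_k}\,v_k \tag{1.1}$$

for a scalar function $\alpha_C$. This formula concerns an infinitesimal point mass and one class of estimators. It does not tell how accurately $v_j$ can be recovered when a positive fraction of the data is arbitrary.

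For univariate location, Huber (1964) answered the corresponding question by exhibiting two models that contamination makes indistinguishable, and showing that the median attains the resulting lower bound. In general models, minimum distance methods come within a constant factor of this two-point bound (Donoho and Liu 1988, He and Simpson 1993). Exact optima have been found among M-estimators, by Zamar (1992) for orthogonal regression and by Adrover (1998) for scatter. Chen, Gao and Ren (2018) obtained the dimension-free minimax order of the contamination error for scatter matrices and spiked PCA, with unspecified constants. Adrover and Ruiz (2025) computed the maximum bias of their deepest scatter matrix. None of these results identifies the minimax bias of an eigenvector among all estimators, even to first order in $\varepsilon$.

In this paper, the two-point bound is shown to be attained in every dimension, provided that the center is known, $\varepsilon$ is known and below an absolute constant, and the gap is not too small. The difficulty is that one direction must be close to the eigenvectors of all the models that could have produced the data. These models differ in their eigenvalues and in their other eigenvectors, and such differences are as large as the effect to be measured. The proof reduces the problem to at most four models and separates them by tests which are insensitive to these nuisance parameters.

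Section 2 contains the main theorem and compares it with (1.1). An unknown center is treated in Section 3 and finite samples in Section 4. Section 5 concludes, and the proofs are collected in the Appendix.

## 2 Minimax PCA with Known Center

Let $p\ge2$, and let SPD$(p)$ be the set of symmetric positive definite $p\times p$ matrices. A distribution $F$ is *centered elliptical* with scatter $\Sigma\in\mathrm{SPD}(p)$ if it is the law of $R\,\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and $R>0$ is independent of $U$. No moments are required. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, and the relative gap of the $j$th one is

$$g_j(\Sigma)=\min_{k\ne j}\frac{|\lambda_j-\lambda_k|}{\sqrt{\lambda_j\lambda_k}}.$$

Only $\lambda_j$ needs to be simple. The angle $\angle(a,b)\in[0,\pi/2]$ is the angle between the lines spanned by $a$ and $b$.

A functional $T$ is any map from distributions on $\mathbb R^p$ to unit vectors. Its maximum bias for $v_j$, and the minimax bias, are

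$$B_j(T,\varepsilon,F)=\sup_H\angle\big(T((1-\varepsilon)F+\varepsilon H),\,v_j(\Sigma)\big),\qquad M_j(\varepsilon,g)=\inf_T\ \sup_{F:\,g_j(\Sigma)\ge g}B_j(T,\varepsilon,F).$$

Here $H$ is arbitrary and $F$ is centered elliptical. For $0<\varepsilon<1/2$ and $g>2\tan\gamma$, put

$$\gamma=\gamma(\varepsilon)=\frac{\pi\varepsilon}{2(1-\varepsilon)},\qquad \theta(\gamma,g)=\frac12\arcsin\frac{2\tan\gamma}{g},\qquad K=\frac{1+\sin\gamma}{1-\sin\gamma}.$$

Note that $1/(1-\varepsilon)=1+2\gamma/\pi$. Let $\kappa(\Sigma,C)$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}C$, and write

$$\psi_\Sigma(b,m)=(b^t\Sigma b)(m^t\Sigma^{-1}m).$$

The first lemma replaces the linearization behind (1.1) by an inequality. It belongs to the family of relative $\sin2\theta$ bounds (see Li 2000).

**Lemma 1.** *Let $0<\gamma<\pi/2$ and $g=g_j(\Sigma)>2\tan\gamma$.*

*(a) If $b$ is a unit vector with $\psi_\Sigma(b,b)\le1/\cos^2\gamma$, then $\angle(b,v_j(\Sigma))$ is at most $\theta(\gamma,g)$ or at least $\pi/2-\theta(\gamma,g)$.*

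*(b) If $\kappa(\Sigma,C)\le K$, then the $j$th eigenvalue of $C$ is simple and $\angle(v_j(C),v_j(\Sigma))\le\theta(\gamma,g)$.*

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $p\ge2$ and $1\le j\le p$.*

*(a) For each $0<\varepsilon\le\varepsilon_0$ there is a Fisher consistent functional $T_\varepsilon$ such that*

$$B_j(T_\varepsilon,\varepsilon,F)\le\theta(\gamma,g_j(\Sigma))$$

*at every centered elliptical $F$ with $g_j(\Sigma)>2\sqrt2\tan\gamma$.*

*(b) Let $0<\varepsilon<1/2$ and $g_j(\Sigma)>2\tan\gamma$. For every functional $T$ there is an orthogonal matrix $Q$ with $B_j(T,\varepsilon,N_p(0,Q\Sigma Q^t))\ge\theta(\gamma,g_j(\Sigma))$.*

*Consequently, for $0<\varepsilon\le\varepsilon_0$ and $g>2\sqrt2\tan\gamma$,*

$$M_j(\varepsilon,g)=\frac12\arcsin\left\{\frac2g\,\tan\frac{\pi\varepsilon}{2(1-\varepsilon)}\right\}. \tag{2.1}$$

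The gap condition says that the right side of (2.1) is below $\pi/8$. The lower bound (b) applies even when the eigenvalues are known and the model is known to be normal, whereas $T_\varepsilon$ uses neither piece of information. Ignorance of the spectrum and of the radial law thus costs no bias at all.

For comparison, (1.1) gives $\sup_x\|\mathrm{IF}(x,v_{C,j};F)\|=\sup_d|\alpha_C(d)|d^2/(2g_j)$. For regular functionals, differentiating the Fisher consistency relation yields $E_F[\alpha_C(d(X))d(X)^4]=p(p+2)$ (cf. Hampel et al 1986, Chapters 4 and 5). Since $E_F\,d(X)^2=p$, every $C$ satisfying this identity has

$$\liminf_{\varepsilon\downarrow0}\frac{B_j(v_{C,j},\varepsilon,F)}{\varepsilon}\ge\frac{p+2}{2g_j}.$$

The slope of (2.1) at zero is $\pi/(2g)$. As $\varepsilon\to0$, these plug-in methods therefore lose a factor of at least $(p+2)/\pi$. This factor is 1.27 for $p=2$ and 10.2 for $p=30$.

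The upper bound rests on a geometric statement. Write $P_\Sigma=N_p(0,\Sigma)$, and call a Borel set a *cone* if it is invariant under multiplication by nonzero scalars. All centered elliptical laws with scatter $\Sigma$ agree with $P_\Sigma$ on cones. Let $\mathcal A$ be the class of cones which are Boolean combinations of three sets $\{x:x^tB_lx>0\}$, with $B_l$ symmetric of rank at most four. A set $S\subset\mathrm{SPD}(p)$ is called *$\gamma$-compatible* if

$$\sum_{i=1}^kP_{\Sigma_i}(A_i)\le1+\frac{2\gamma}\pi \tag{2.2}$$

whenever $k\le4$, $\Sigma_i\in S$, and $A_1,\dots,A_k\in\mathcal A$ are disjoint. The main example is

$$S_\varepsilon(G)=\{\Sigma:\ (1-\varepsilon)P_\Sigma(A)\le G(A)\text{ for all cones }A\}.$$

This set is $\gamma(\varepsilon)$-compatible, and it contains the true scatter matrix when $G=(1-\varepsilon)F+\varepsilon H$.

**Proposition 1.** *There is an absolute constant $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, every nonempty $\gamma$-compatible set $S$ has the following properties.*

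*(a) For each unit vector $b$ there is a vector $m$ with $b^tm=1$ and $\psi_\Sigma(b,m)\le1/\cos^2\gamma$ for all $\Sigma\in S$.*

*(b) For each $j$ there is a unit vector $b$ with $\angle(b,v_j(\Sigma))\le\theta(\gamma,g_j(\Sigma))$ for all $\Sigma\in S$ satisfying $g_j(\Sigma)>2\sqrt2\tan\gamma$.*

Apart from an adjustment that ensures Fisher consistency, $T_\varepsilon(G)$ is the vector given by (b) for $S=S_\varepsilon(G)$. The next result covers larger amounts of contamination.

**Theorem 2.** *Let $0<\varepsilon<1/2$, $g>2\sqrt2\tan\gamma$ and $\theta=\theta(\gamma,g)$.*

*(a) One has $\theta\le M_j(\varepsilon,g)\le\arcsin(\sqrt2\sin\theta)$.*

*(b) If the model is restricted to $\lambda_1>\lambda_2=\dots=\lambda_p$, with both values unknown and $g_1(\Sigma)\ge g$, then the minimax bias for $v_1$ equals $\theta$. In particular, (2.1) holds for all such $\varepsilon$ and $g$ when $p=2$.*

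## 3 Minimax PCA with Unknown Center

Formula (1.1) was stated at the normal model with unknown mean. Since cones are symmetric, a centering error has only a second-order effect on the construction, and the first-order constant is unchanged. Let $\Phi$ denote the standard normal distribution function.

**Corollary 1.** *For $0<\varepsilon<1/3$, put $\zeta=\Phi^{-1}(\frac12+\frac\varepsilon{1-\varepsilon})$ and $\varepsilon'=1-(1-\varepsilon)e^{-\zeta^2/2}$. Suppose that $\varepsilon'\le\varepsilon_0$ and $g>2\sqrt2\tan\gamma(\varepsilon')$. Then the minimax bias for $v_j$, over all $N_p(\mu,\Sigma)$ with $g_j(\Sigma)\ge g$, lies between $\theta(\gamma(\varepsilon),g)$ and $\theta(\gamma(\varepsilon'),g)$. For fixed $g$ it therefore equals*

$$\frac{\pi\varepsilon}{2g}+O(\varepsilon^2),$$

*uniformly in $p$ and $j$.*

## 4 A Finite-sample Bound

The class $\mathcal A$ is described by $O(p)$ parameters, so Proposition 1 can be applied to the empirical distribution $G_n$ of a sample.

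**Corollary 2.** *There is an absolute constant $c$ with the following property. Given $0\le\varepsilon<1/2$ and $L>0$, put*

$$\delta_n=c\sqrt{\frac{p+L}n},\qquad\gamma_n=\frac{\pi(\varepsilon+4\delta_n)}{2(1-\varepsilon)},$$

*and suppose that $\gamma_n\le\gamma_0$. There is an estimator $\hat v_j$ such that, for $n$ independent observations from $(1-\varepsilon)F+\varepsilon H$, with $F$ centered elliptical and $g_j(\Sigma)>2\sqrt2\tan\gamma_n$,*

$$\angle(\hat v_j,v_j(\Sigma))\le\theta(\gamma_n,g_j(\Sigma))$$

*on an event of probability at least $1-e^{-L}$.*

For fixed $0<\varepsilon<\varepsilon_0$ and fixed $g>2\sqrt2\tan\gamma$, the value (2.1) is thus attained asymptotically whenever $p/n\to0$.

## 5 Conclusion

At elliptical models with known center, with small known $\varepsilon$ and gap above $2\sqrt2\tan\gamma$, the minimax bias of a principal direction has the closed form (2.1). It does not depend on the dimension, whereas the sensitivity of regular affine equivariant plug-in methods grows at least linearly with it.

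Some limitations remain. The constant $\varepsilon_0$ comes from Taylor expansions in dimension at most four, and the value implicit in the proof is small. For larger $\varepsilon$ and a general spectrum, only the bounds of Theorem 2(a) are proved here. The functional $T_\varepsilon$ depends on $\varepsilon$ and is obtained by a fixed point argument. No claim is made about its computational cost or its normal efficiency.

## 6 Appendix

Sheppard's formula is used throughout: if $(Y,Z)$ is centered normal with correlation $\sin\omega$, where $|\omega|\le\pi/2$, then $P(YZ>0)=1/2+\omega/\pi$.

**Proof of Lemma 1:** (a) Let $b_k=v_k^tb$ and $\vartheta=\angle(b,v_j)$. Then

$$\tan^2\gamma\ge\psi_\Sigma(b,b)-1=\sum_{k<l}b_k^2b_l^2\frac{(\lambda_k-\lambda_l)^2}{\lambda_k\lambda_l}\ge g^2\cos^2\vartheta\sin^2\vartheta .$$

Hence $\sin2\vartheta\le2\tan\gamma/g$.

(b) Since $(K-1)/\sqrt K=2\tan\gamma<g$, the eigenvalue $\lambda_j$ differs from its neighbors by a factor larger than $K$. The matrices $C_s=(1-s)\Sigma+sC$, $0\le s\le1$, satisfy $\kappa(\Sigma,C_s)\le K$. By the Courant–Fischer theorem their $j$th eigenvalue is simple, so its unit eigenvector $b_s$ can be chosen continuous in $s$. With $N=C_s^{-1/2}\Sigma C_s^{-1/2}$, the Kantorovich inequality gives

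$$\psi_\Sigma(b_s,b_s)=(b_s^tNb_s)(b_s^tN^{-1}b_s)\le\frac{(K+1)^2}{4K}=\frac1{\cos^2\gamma}.$$

The first alternative in (a) holds at $s=0$, and by continuity it holds at $s=1$. □

Two further lemmas are needed for Proposition 1.

**Lemma 2.** *Let $0<\gamma<\pi/2$. If $\{\Sigma,\Sigma'\}$ is $\gamma$-compatible, then $\kappa(\Sigma,\Sigma')\le K^2$. If moreover $g_j(\Sigma)$ and $g_j(\Sigma')$ exceed $2\tan\gamma$, then*

$$\angle(v_j(\Sigma),v_j(\Sigma'))\le\theta(\gamma,g_j(\Sigma))+\theta(\gamma,g_j(\Sigma')).$$

**Proof of Lemma 2:** Put $\kappa=\kappa(\Sigma,\Sigma')$. Simultaneous diagonalization gives linear forms $x_1,x_2$, uncorrelated under both matrices, whose variance ratio is $\sqrt\kappa$ under $\Sigma$ and $1/\sqrt\kappa$ under $\Sigma'$. For $A=\{(x_1+x_2)(x_1-x_2)>0\}$,

$$P_\Sigma(A)+P_{\Sigma'}(A^c)=1+\frac2\pi\arcsin\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

So (2.2) gives $\sqrt\kappa\le K$. The geometric mean $C=\Sigma^{1/2}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}\Sigma^{1/2}$ has $\kappa(\Sigma,C)=\kappa(\Sigma',C)=\sqrt\kappa$. Apply Lemma 1(b) twice. □

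Next, let $(y,w)\in\mathbb R\times\mathbb R^d$ be uniform on the unit sphere, and put $q=d+1$. A *test* is a family of nonnegative functions $\phi_1,\dots,\phi_k$ on this sphere with sum one. It is *balanced* if $E[\phi_i(qww^t-I)]=0$ for all $i$. This is orthogonality to the nuisance scores, as in Neyman's $C(\alpha)$ tests. The *vectors* of the test are

$$n_i=\frac{\pi q}2\,E[\phi_i\,y\,w].$$

**Lemma 3.** *(a) Let $k\in\{3,4\}$ and $d=k-1$, and let the unit vectors $e_1,\dots,e_k\in\mathbb R^d$ be the vertices of a regular simplex. There is a balanced test with $n_i=c_ke_i/k$, where $c_3\ge1.2$ and $c_4\ge\sqrt6/2$.*

*(b) Let $d=2$, let $e,e'$ be orthonormal, and put $\tau=\sqrt3-1$. There is a balanced test with $n_1=(e+\tau e')/4$, $n_2=-e/2$ and $n_3=(e-\tau e')/4$.*

**Proof of Lemma 3:** (a) The variable $y$ has density proportional to $(1-y^2)^{d/2-1}$, and it is independent of $\xi=w/|w|$. Divide $[-1,1]$, from right to left, into intervals $J_1,\dots,J_k$ of equal mass for the weight $(1-y^2)^{d/2}$. Let $\phi_i$ be the indicator that $y\in J_r$, where $r$ is the rank of $e_i^t\xi$ among $e_1^t\xi,\dots,e_k^t\xi$ in decreasing order.

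By construction $E[\phi_i|w|^2\mid\xi]=E|w|^2/k$, so $E[\phi_iww^t]=I/(qk)$. The symmetries of the simplex give $E\phi_i=1/k$, so the test is balanced. They also give $n_i=c_ke_i/k$, with

$$c_k=\sum_in_i^te_i=\frac{\pi q}2\sum_rE\big[y|w|\,1\{y\in J_r\}\big]\,m_r .$$

Here $m_r=-m_{k+1-r}$ is the mean of the $r$th largest of the $e_i^t\xi$. Write $J_1=[y_0,1]$.

For $k=3$, $y$ is uniform, $m_1=3\sqrt3/(2\pi)$, and $y_0-y_0^3/3=2/9$. Hence $y_0<0.2261$ and

$$c_3=\frac{3\sqrt3}4(1-y_0^2)^{3/2}>1.2 .$$

For $k=4$, one has $E[y|w|1\{y>s\}]=(1-s^2)^2/(2\pi)$ for $s\ge0$. Thus $c_4=2\{am_1+(1-a)m_2\}$ with $a=(1-y_0^2)^2$. Since

$$\int_0^{y_0}(1-y^2)^{3/2}dy=\frac{3\pi}{32}<\frac13-\frac1{54}\le\int_0^{1/3}(1-y^2)^{3/2}dy,$$

it follows that $y_0<1/3$ and $a>3/4$. Finally $6m_1+2m_2=\sum_{i<l}E|(e_i-e_l)^t\xi|=2\sqrt6$. As $m_1\ge m_2$, this gives $c_4\ge(3m_1+m_2)/2=\sqrt6/2$.

(b) Write $w=w_1e+w_2e'$ and $\chi=\mathrm{sign}(yw_2)\,\mathrm{sign}(\sqrt3|y|-|w_1|)$. Take

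$$\phi_1=\frac{1+\chi}2\,1\{yw_1>0\},\qquad\phi_2=1\{yw_1\le0\},\qquad\phi_3=\frac{1-\chi}2\,1\{yw_1>0\}.$$

Reflections of the coordinates give all the balance conditions except $E[\chi w_1w_21\{yw_1>0\}]=0$. In polar coordinates for $(y,w_1)$, this expectation is proportional to $\int_0^{\pi/3}\sin-\int_{\pi/3}^{\pi/2}\sin=0$. The stated vectors follow from $E|yw_l|=2/(\pi q)$ and $\int_0^{\pi/3}\cos-\int_{\pi/3}^{\pi/2}\cos=\tau$. □

**Proof of Proposition 1(a):** Rescaling the members of $S$ changes neither (2.2) nor $\psi_\Sigma$. Normalize them to trace one and take the closure. By Lemma 2 and the continuity of $\Sigma\mapsto P_\Sigma(A)$, one may thus assume that $S$ is a compact subset of SPD$(p)$. All constants in $O(\cdot)$ below are absolute, and matrix norms are operator norms.

*Step 1: the extremal models.* The function $m\mapsto\max_{\Sigma\in S}\psi_\Sigma(b,m)$ is strictly convex and coercive. Let $m(b)$ be its minimizer on $\{b^tm=1\}$. The minimum is at least one by the Cauchy–Schwarz inequality; write it as $1/\cos^2\omega$ with $0\le\omega<\pi/2$. Suppose, for a contradiction, that $\omega>\gamma$.

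For $\Sigma_0\in S$, the choice $m=\Sigma_0b/(b^t\Sigma_0b)$ gives $\psi_\Sigma(b,m)\le\kappa(\Sigma,\Sigma_0)\le K^2$. Hence $\cos\omega\ge1/K$, so $\omega$ is as small as desired if $\gamma_0$ is small enough.

Compatibility is preserved by linear changes of coordinates. Choose coordinates $x=(y,w)$ in which $y=b^tx$ and $m(b)=(1,0)$, and rescale each matrix so that $\mathrm{Var}(y)=1$. Let $\Omega=\mathrm{Cov}(w)$, and let $\beta=\Omega^{-1}\mathrm{Cov}(w,y)$ be the regression vector of $y$ on $w$. By block inversion, at $m=m(b)$ the function $\psi_\Sigma$ has value $1/(1-\beta^t\Omega\beta)$, and its gradient along the constraint is $-2\beta/(1-\beta^t\Omega\beta)$.

At the minimizer, zero lies in the convex hull of the gradients of the active functions. So there are finitely many $\Sigma_i\in S$ with

$$\beta_i^t\Omega_i\beta_i=\sin^2\omega,\qquad0\in\mathrm{conv}\{\beta_i\}. \tag{6.1}$$

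Transform $w$ so that one of the $\Omega_i$ is the identity. The corresponding $\Sigma_i$ is then $I+O(\omega)$. The eigenvalues of each $\Sigma_i^{-1}\Sigma_l$ have ratio at most $K^2=1+O(\omega)$, and their range contains one because $\mathrm{Var}(y)=1$ under both matrices. With $u_i=\beta_i/|\beta_i|$, it follows for all $i$ that

$$\Sigma_i=I+O(\omega),\qquad|\beta_i|=\omega+O(\omega^2),\qquad\mathrm{Cov}_i(w,y)=\omega u_i+O(\omega^2). \tag{6.2}$$

Moreover, the correlation of $y$ and $u_i^tw$ under $\Sigma_i$ is exactly $\sin\omega$.

*Step 2: selection of four models.* By (6.1), every vector has a nonpositive inner product with some $u_i$. The following greedy choice, in which repetitions are allowed, resembles the construction of core-sets for balls (Bădoiu and Clarkson 2003).

Let $u_1,u_2$ have the smallest inner product, say $-\rho\le0$. Choose $u_3$ with $u_3^t(u_1+u_2)\le0$, and $u_4$ with $u_4^t(u_1+u_2+u_3)\le0$. If $\rho=1$, the cones $\{y\,u_i^tw>0\}$, $i=1,2$, are disjoint and have probability $1/2+\omega/\pi$ under their respective models. This contradicts (2.2), so $\rho<1$.

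Put $s=-u_3^t(u_1+u_2)/2\ge0$ and $h=u_3^t(u_1-u_2)/2$. After interchanging $u_1$ and $u_2$ if necessary, $h\ge0$. Then $u_3^tu_1=h-s$ and $u_3^tu_2=-h-s$, so $h+s\le\rho$. If $\Delta$ denotes twice the area of the triangle $u_1u_2u_3$, then

$$\Delta^2=(1+\rho)(3-\rho+4s)-4h^2\ge(1+\rho)(3-\rho)-4h^2>0. \tag{6.3}$$

*Step 3: projection.* Project $w$ orthogonally on a subspace $W$ of dimension $d\le3$, and let $\Gamma_i$ be the covariance matrix of the resulting vector in $\mathbb R\times W$. The direction $z$ of this vector has density

$$f_i(z)=(\det\Gamma_i)^{-1/2}(z^t\Gamma_i^{-1}z)^{-q/2},\qquad q=d+1,$$

with respect to the uniform law. Each inequality $f_i>f_l$ is a quadratic inequality of rank at most four. The regions on which the different $f_i$ are largest, with ties broken by index, therefore belong to $\mathcal A$. By (2.2), for $k\le4$,

$$E\max_{i\le k}f_i\le1+\frac{2\gamma}\pi<1+\frac{2\omega}\pi. \tag{6.4}$$

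Write again $z=(y,w)$, and let $D_i$ be the $W$-block of $\Gamma_i-I$. By (6.2), uniformly on the sphere,

$$f_i=1+q\omega\,y\,u_i^tw+\tfrac12\mathrm{tr}\{D_i(qww^t-I)\}+O(\omega^2).$$

For a balanced test, the terms containing $D_i$ disappear from $\sum_iE[\phi_if_i]$. This sum is at most $E\max_if_i$, so (6.4) implies

$$V:=\sum_{i\le k}n_i^tu_i\le1+O(\omega)\qquad\text{for every balanced test.} \tag{6.5}$$

*Step 4: three cases.* Take for $W$ the span of the differences of $u_1,\dots,u_k$. Let $G_0$ be the compression of their Gram matrix to $\mathbf 1^\perp\subset\mathbb R^k$. If $G_0$ is nonsingular, the map $a\mapsto\sum a_iu_i$ from $\mathbf 1^\perp$ to $W$ has polar decomposition $QG_0^{1/2}$, with $Q$ an isometry. Let $e_i$ be the image under $Q$ of the normalized projection of the $i$th coordinate vector on $\mathbf 1^\perp$. The $e_i$ form a regular simplex, and the test of Lemma 3(a) has

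$$V=\frac{c_k\,\mathrm{tr}\,G_0^{1/2}}{\sqrt{k(k-1)}}. \tag{6.6}$$

(i) Suppose that $\rho\le1/5$, and take $k=4$. The inner products among $u_1,u_2,u_3$ lie in $[-\rho,\rho]$. The three inner products with $u_4$ are at least $-\rho$ and have a nonpositive sum, so their squares add up to at most $6\rho^2$. Also $|u_1+\dots+u_4|^2\le4$, whence $\mathrm{tr}\,G_0\ge3$. The three eigenvalues $1+\eta_l$ of $G_0$ therefore satisfy

$$\sum\eta_l\ge0,\qquad\sum\eta_l^2\le18\rho^2\le0.72 .$$

If $\eta_l<0$, these relations give $\frac32\eta_l^2\le0.72$, so $\eta_l\ge-0.7$. In particular $G_0$ is nonsingular. For $\eta\ge-0.7$,

$$\sqrt{1+\eta}=1+\frac\eta2-\frac{\eta^2}{2(1+\sqrt{1+\eta})^2}\ge1+\frac\eta2-\frac{2\eta^2}9 .$$

Thus $\mathrm{tr}\,G_0^{1/2}\ge2.84$ and $V\ge2.84/\sqrt8>1.004$. This contradicts (6.5) for small $\omega$.

(ii) Suppose that $\rho>1/5$ and $h\le3/5$, and take $k=3$. Here $\mathrm{tr}\,G_0=2+(2\rho+4s)/3$ and $\det G_0=\Delta^2/3$. The number $r=\min(\rho,3/5)$ satisfies $h\le r\le\rho$, so (6.3) gives

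$$(\mathrm{tr}\,G_0^{1/2})^2=\mathrm{tr}\,G_0+2\sqrt{\det G_0}\ge2+\frac{2r}3+\frac2{\sqrt3}\sqrt{3+2r-5r^2}.$$

The right side is concave in $r$, and it exceeds $4.188$ at both $r=1/5$ and $r=3/5$. By (6.6), $V^2\ge1.44\times4.188/6>1.005$. This again contradicts (6.5).

(iii) Suppose that $h>3/5$, and take $k=3$. Put $a=u_1+u_3-2u_2$ and $a'=u_1-u_3$. The test of Lemma 3(b) has $4V=e^ta+\tau e'^ta'$. For the best orthonormal basis $e,e'$ of $W$,

$$16V^2=|a|^2+\tau^2|a'|^2+2\tau|\det(a,a')| .$$

Since $\rho\ge h$ and $s\ge0$,

$$|a|^2=6+4\rho+6h+2s\ge6+10h,\qquad|a'|^2=2-2h+2s\ge2-2h,$$

and (6.3) gives $\det(a,a')^2=4\Delta^2\ge(6+10h)(2-2h)$. Therefore

$$4V\ge\sqrt{6+10h}+\tau\sqrt{2-2h}.$$

The right side is concave in $h$, equals 4 at $h=1$, and exceeds $4.1$ at $h=3/5$. Hence $V\ge1+(1-h)/16$. By (6.5), the only remaining possibility is $1-h=O(\omega)$.

*Step 5: nearly opposite directions.* Put $\delta=\sqrt{1-h}$, so that $0<\delta=O(\sqrt\omega)$. The remainder in (6.5) is now too large, and an exact decomposition is used instead. Take $W=\mathrm{span}(u_1,u_2,u_3)$ and $A=\{y\,u_2^tw<0\}$. Then

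$$E\max_{i\le3}f_i\ge P_{\Sigma_2}(A^c)+\tfrac12\{P_{\Sigma_1}(A)+P_{\Sigma_3}(A)\}+\tfrac12E[1_A|f_1-f_3|]. \tag{6.7}$$

The first term equals $1/2+\omega/\pi$. For $i=1,3$ one has $|u_i+u_2|^2\le2\delta^2$. By (6.2), the angle $\alpha_i$ between the vectors $u_i$ and $-u_2$, measured in the inner product $\Omega_i$, is $O(\delta)$. Consequently

$$P_{\Sigma_i}(A)=\frac12+\frac1\pi\arcsin(\sin\omega\cos\alpha_i)\ge\frac12+\frac\omega\pi-O(\omega\delta^2).$$

For the last term of (6.7), put $\ell(D)=(qz^tDz-\mathrm{tr}D)/2$. The density is smooth in $\Gamma$, with derivative $\ell$ at the identity. Hence, uniformly on the sphere,

$$f_1-f_3=\ell(\Gamma_1-\Gamma_3)+O(\omega\|\Gamma_1-\Gamma_3\|).$$

If $\ell(D)$ vanishes on the open set $A$, then $D$ is a multiple of $I$. So $D\mapsto E[1_A|\ell(D)|]$ is a norm on the symmetric matrices whose $(y,y)$ entry is zero, a space containing $\Gamma_1-\Gamma_3$. Up to a rotation of $W$, this norm depends only on $q\le4$. For small $\omega$ it follows that $E[1_A|f_1-f_3|]\ge c'\|\Gamma_1-\Gamma_3\|$, with an absolute $c'>0$.

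Because $\beta_1,\beta_3\in W$, they are also the regression vectors computed from $\Gamma_1,\Gamma_3$. The regression vector is a Lipschitz function of $\Gamma$ near $I$, so $|\beta_1-\beta_3|=O(\|\Gamma_1-\Gamma_3\|)$. On the other hand,

$$|\beta_1-\beta_3|^2\ge|\beta_1||\beta_3|\,|u_1-u_3|^2\ge\omega^2\delta^2$$

for small $\omega$. Inserting these bounds in (6.7) gives, with an absolute $c''>0$,

$$E\max_{i\le3}f_i\ge1+\frac{2\omega}\pi+c''\omega\delta-O(\omega\delta^2).$$

Since $\delta=O(\sqrt\omega)$, this contradicts (6.4) for small $\omega$. Every smallness condition used above is absolute, and together they determine $\gamma_0$. □

**Proof of Proposition 1(b):** Return to the original coordinates, with $S$ compact. Fix $\Sigma_0\in S$ with $g_j(\Sigma_0)>2\sqrt2\tan\gamma$; if there is none, there is nothing to prove. The minimizer $m(b)$ is unique, and its objective is jointly continuous and coercive uniformly in $b$. Hence $m(b)$ is continuous on the unit sphere.

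On the cap $\mathcal D=\{b:|b|=1,\ b^tv_j(\Sigma_0)\ge1/\sqrt2\}$, consider the tangent vector fields $m_s(b)-b$, where

$$m_s(b)=(1-s)\,m(b)+s\,\frac{\Sigma_0b}{b^t\Sigma_0b},\qquad0\le s\le1 .$$

One has $\psi_{\Sigma_0}(b,m_1(b))=1$. Part (a) and convexity then give $\psi_{\Sigma_0}(b,m_s(b))\le1/\cos^2\gamma$. By Lemma 1(a), none of the fields vanishes on the boundary of $\mathcal D$, where the angle with $v_j(\Sigma_0)$ is $\pi/4$. As $\mathcal D$ is a disk, they all have the same Brouwer degree.

For $s=1$ the zeros are eigenvectors of $\Sigma_0$, and the only one in $\mathcal D$ is $v_j(\Sigma_0)$. The derivative there has the nonzero eigenvalues $\lambda_k/\lambda_j-1$, $k\ne j$, so the degree is $\pm1$. Hence there is $b\in\mathcal D$ with $m(b)=b$. For this vector, $\psi_\Sigma(b,b)\le1/\cos^2\gamma$ for all $\Sigma\in S$.

Let $\Sigma\in S$ satisfy the gap condition. Then $\theta_0=\theta(\gamma,g_j(\Sigma_0))$ and $\theta=\theta(\gamma,g_j(\Sigma))$ are both below $\pi/8$. Since $b\in\mathcal D$, Lemma 1(a) gives $\angle(b,v_j(\Sigma_0))\le\theta_0$. By Lemma 2,

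$$\angle(b,v_j(\Sigma))\le2\theta_0+\theta<\pi/2-\theta .$$

A second application of Lemma 1(a) gives $\angle(b,v_j(\Sigma))\le\theta$. □

**Proof of Theorem 1:** (a) Define $\varepsilon_0$ by $\gamma(\varepsilon_0)=\gamma_0$. Let $T_\varepsilon(G)$ be the vector of Proposition 1(b) for $S_\varepsilon(G)$, and let it be arbitrary if that set is empty. The bias bound follows because the true $\Sigma$ belongs to $S_\varepsilon(G)$.

To obtain Fisher consistency, redefine $T_\varepsilon(G)=v_j(C)$ when $G$ is itself centered elliptical with scatter $C$ and $g_j(C)>0$. This preserves the bound for all $\Sigma\in S_\varepsilon(G)$. Indeed, put $\kappa=\kappa(\Sigma,C)$, and choose linear forms $x_1,x_2$, uncorrelated under both matrices, with variance ratio 1 under $C$ and $\kappa$ under $\Sigma$. The cone $\{|x_1|>|x_2|\}$ gives

$$\frac12+\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}\le\frac1{2(1-\varepsilon)}=\frac12+\frac\gamma\pi .$$

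Thus $\kappa\le K$, and Lemma 1(b) applies.

(b) The argument is that of Huber (1964). Work in the eigenbasis of $\Sigma$, let $k$ attain the minimum in $g=g_j(\Sigma)$, and put $\theta=\theta(\gamma,g)$. Let $\Sigma_\pm$ be obtained by rotating $\Sigma$ through $\pm\theta$ in the $(j,k)$ plane.

The two matrices differ only in the sign of the covariance of $x_j$ and $x_k$. Its absolute value is $|\lambda_j-\lambda_k|\sin\theta\cos\theta=\sqrt{\lambda_j\lambda_k}\tan\gamma$. Since the $(j,k)$ block has determinant $\lambda_j\lambda_k$, the two correlations are $\pm\sin\gamma$. The sign of $x_jx_k$ determines which of the two normal densities $\varphi_\pm$ is larger, so

$$\int\max(\varphi_+,\varphi_-)=1+\frac{2\gamma}\pi=\frac1{1-\varepsilon}.$$

The distribution with density $(1-\varepsilon)\max(\varphi_+,\varphi_-)$ is therefore an $\varepsilon$-contamination of both models. Their $j$th eigenvectors are at angle $2\theta$, so any functional errs by at least $\theta$ for one of them. □

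**Proof of Theorem 2:** The lower bounds follow from Theorem 1(b), since rotations preserve the spectrum.

(a) Consider the vectors $v_j(\Sigma)$ with $\Sigma\in S_\varepsilon(G)$ and $g_j(\Sigma)\ge g$. By Lemma 2, their pairwise angles are at most $2\theta<\pi/4$. After their signs are aligned with one of them, they form a compact set $\mathcal V$ whose pairwise inner products are at least $\cos2\theta$.

As in the proof of Jung's theorem, let $z$ be the point of $\mathrm{conv}\,\mathcal V$ nearest to the origin. Put $b=z/|z|$ and $\cos\vartheta=|z|$. Then $b^tv\ge\cos\vartheta$ for all $v\in\mathcal V$, and $\cos^2\vartheta\ge\cos2\theta$. The last inequality means that $\sin\vartheta\le\sqrt2\sin\theta$, so $T(G)=b$ has the required bias.

(b) Apply the same construction to the single-spike members of $S_\varepsilon(G)$. Then $\vartheta<\pi/4$, and it remains to show that $\vartheta\le\theta$. Suppose that $\vartheta>0$. The point $z$ is a convex combination of finitely many distinct vectors $v_i=b\cos\vartheta+u_i\sin\vartheta$ of $\mathcal V$, where the $u_i$ are unit vectors orthogonal to $b$ and $0\in\mathrm{conv}\{u_i\}$. Up to scale, the corresponding matrices are $\Sigma_i=I+h_iv_iv_i^t$ with $h_i>0$.

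Let $y=b^tx$, and let $w$ be the projection of $x$ on $b^\perp$. Under $\Sigma_i$, the correlation of $y$ and $u_i^tw$ is $\sin\omega_i$, where $\tan\omega_i=\frac12g_1(\Sigma_i)\sin2\vartheta$. The density of $\tilde w=\mathrm{sign}(y)w$ is proportional to

$$\exp\{-|\tilde w|^2/2+a_i(u_i^t\tilde w)^2\}\,\Phi(a_i'u_i^t\tilde w)$$

for some $a_i,a_i'>0$. On the hemisphere centered at $u_i$, the density of the direction of $\tilde w$ is thus a decreasing function of the angle with $u_i$.

The next step follows an idea of Linhart (1977). The set $\mathcal C_i=\{w:u_i^tw>u_l^tw\text{ for all }l\ne i\}$ is convex, contains $u_i$, and lies in $\{u_i^tw\ge0\}$. It therefore meets each meridian issuing from $u_i$ in an initial arc of length at most $\pi/2$. In polar coordinates around $u_i$, the average of a decreasing function over such an arc is at least its average over $[0,\pi/2]$. If $\sigma_i$ is the fraction of the sphere covered by $\mathcal C_i$, it follows that

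$$P_{\Sigma_i}(\tilde w\in\mathcal C_i)\ge2\sigma_iP_{\Sigma_i}(u_i^t\tilde w>0)=\sigma_i(1+2\omega_i/\pi).$$

These events are disjoint cones, so the left sides add up to at most $1+2\gamma/\pi$. Since $\sum\sigma_i=1$, some $\omega_i$ is at most $\gamma$. Hence $\sin2\vartheta\le2\tan\gamma/g$, which gives $\vartheta\le\theta$. □

**Proof of Corollary 1:** The lower bound is Theorem 1(b). For the upper bound, given $G$, select any normal law $N_p(\mu',\Sigma')$ with $G\ge(1-\varepsilon)N_p(\mu',\Sigma')$. Let $d$ be the Mahalanobis distance between $\mu'$ and the true $\mu$, in the metric of the true $\Sigma$. Some halfspace with $\mu'$ on its boundary has probability $\Phi(d)$ under the true model, and its complement has probability $1/2$ under the selected one. Thus $\Phi(d)+1/2\le1/(1-\varepsilon)$, that is, $d\le\zeta$.

For a cone $A$, symmetry gives

$$N_p(\mu-\mu',\Sigma)(A)=e^{-d^2/2}\int_A\cosh\{x^t\Sigma^{-1}(\mu-\mu')\}\,dP_\Sigma(x)\ge e^{-\zeta^2/2}P_\Sigma(A).$$

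So $\Sigma\in S_{\varepsilon'}(G')$, where $G'$ is $G$ translated by $-\mu'$, and Proposition 1(b) applies. The expansion follows from $\varepsilon'=\varepsilon+O(\varepsilon^2)$. □

**Proof of Corollary 2:** A quadratic form of rank at most four can be written as $\sum_{l\le4}c_l(a_l^tx)^2$. Membership in a set of $\mathcal A$ is therefore decided by one of finitely many Boolean formulas in three polynomial inequalities, of degree three in $12(p+1)$ real parameters. A class defined by a fixed formula in $s$ polynomial inequalities of degree at most $D$ in $k$ parameters has VC dimension at most $2k\log_2(8eDs)$ (Goldberg and Jerrum 1995). Hence $\mathcal A$ has VC dimension $O(p)$.

For a class of VC dimension $v$, one has $E\sup_A|G_n(A)-G(A)|=O(\sqrt{v/n})$ (Devroye and Lugosi 2001, Chapters 3 and 4). Together with the bounded differences inequality, this shows that $\sup_{A\in\mathcal A}|G_n(A)-G(A)|\le\delta_n$ with probability at least $1-e^{-L}$, for a suitable absolute $c$. On that event the true $\Sigma$ belongs to

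$$S_n=\{\Sigma:\ (1-\varepsilon)P_\Sigma(A)\le G_n(A)+\delta_n\text{ for all }A\in\mathcal A\}.$$

This set is $\gamma_n$-compatible, because $(1+4\delta_n)/(1-\varepsilon)=1+2\gamma_n/\pi$. Take for $\hat v_j$ the vector of Proposition 1(b), or any unit vector if $S_n$ is empty. □

## References

Adrover, J.G. (1998). Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution. *Ann. Statist.* 26, 2301–2320.

Adrover, J.G. and Ruiz, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

Bădoiu, M. and Clarkson, K.L. (2003). Smaller core-sets for balls. *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, 801–802.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.

Croux, C. and Haesbroeck, G. (2000). Principal component analysis based on robust estimators of the covariance or correlation matrix: influence functions and efficiencies. *Biometrika* 87, 603–618.

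Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. New York: Springer.

Donoho, D.L. and Liu, R.C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 552–586.

Goldberg, P.W. and Jerrum, M.R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J. and Stahel, W.A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. New York: Wiley.

He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* 21, 314–337.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Li, R.-C. (2000). Relative perturbation theory: IV. sin 2θ theorems. *Linear Algebra Appl.* 311, 45–60.

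Linhart, J. (1977). Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Arch. Math.* 29, 558–560.

Zamar, R.H. (1992). Bias robust estimation in orthogonal regression. *Ann. Statist.* 20, 1875–1888.
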